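# A DuBois-Reymond theorem and an existence criterion for almost convex scalar multiple integrals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study scalar multiple integrals $\int L(u,\nabla u)\,dx$ whose lagrangian is only Borel in $u$. The bipolar $L^{**}(u,\cdot)$ is assumed to have $p$-growth, $p\ge2$, and a locally Lipschitz gradient with the matching bound, uniformly in $u$. We prove that, along every minimizer of the convexified integral, the DuBois-Reymond expression $L^{**}-\nabla u\cdot\partial_\xi L^{**}$ is locally a Sobolev function. For almost convex $L$, continuous in the gradient, we deduce that these minimizers also solve the nonconvex problem, on any bounded domain, under an extra hypothesis on the intercepts of the faces of $L^{**}$. As a condition on a prescribed intercept function, this hypothesis is also necessary in dimension at least three. Some extra hypothesis is needed from dimension two on, even for smooth lagrangians, whereas simple integrals need none.

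**Keywords:** calculus of variations, nonconvex integrals, almost convexity, DuBois-Reymond condition.

**2020 Mathematics Subject Classification:** 49J10, 49J45, 49N60.

## 1 Introduction

Let $\Omega\subset\mathbb R^m$, $m\ge2$, be bounded and open, and let $S$ be a closed interval, possibly $\mathbb R$. We look for minimizers, called *true minimizers*, of

$$I(v):=\int_\Omega L(v,\nabla v)\,dx\quad\text{on}\quad \mathcal X:=\{v\in u_0+W^{1,p}_0(\Omega):v(x)\in S\text{ a.e.}\},\tag{1.1}$$

where $L(s,\xi)$ need be neither convex in $\xi$ nor semicontinuous in $s$. A *relaxed minimizer* is a minimizer on $\mathcal X$ of

$$I_c(v):=\int_\Omega L^{**}(v,\nabla v)\,dx,$$

with $L^{**}(s,\cdot)$ the bipolar of $L(s,\cdot)$.

For simple integrals, one passes from relaxed to true minimizers by reparametrization. Scalar lagrangians $h(\xi)+g(s)$ with $h^{**}(0)=h(0)$ were treated in (Fusco, Marcellini and Ornelas, 1998), for $g$ whose level sets have null boundary. In the vector case, almost convexity and lower semicontinuity (lsc) of $L(\cdot,0)$ were used in (Carlota and Ornelas, 2007). In (Carlota and Chá), which is our starting point, this semicontinuity was traded for an extra hypothesis on the relaxed minimizer. Proposition 2.2 below shows that neither is needed.

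Multiple integrals admit no such reparametrization, and almost convexity alone does not give existence (Cellina, 1993; Friesecke, 1994). The closest general results known to us are those of (Celada and Perrotta, 2000) and (Celada, Cupini and Guidorzi, 2004). They require $L$ to be continuous, $L^{**}(s,\cdot)$ to be locally affine where $L^{**}<L$, and the intercept of this affine function to be piecewise monotone in $s$. We prove an existence criterion which makes none of these three assumptions (Theorem 3.2), and show in Section 4 in what sense it is exact. It does not contain those results, since we need $L^{**}$ to be regular in $\xi$, and our hypothesis on the intercept is a different one.

The criterion rests on a regularity theorem. For simple autonomous integrals, $L^{**}-\xi\cdot\partial_\xi L^{**}$ is constant along relaxed minimizers, even for very discontinuous lagrangians (Ambrosio, Ascenzi and Buttazzo, 1989; Dal Maso and Frankowska, 2003). Theorem 3.1 shows that for (1.1), under the growth and regularity conditions in $\xi$ of Definition 2.2, it is weakly differentiable. Neither $\nabla u$ nor the stress $\partial_\xi L^{**}(u,\nabla u)$ need be so. In the plane, with ellipticity for large gradients, we also obtain Lipschitz continuity; compare (Caffarelli, De Silva and Savin, 2018) for two-phase problems.

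The test function in our main estimate is due to (Sternberg and Zumbrun, 1998). It was used for quasilinear equations in (Farina, Sciunzi and Valdinoci, 2008), and to get bounds independent of the nonlinearity in (Cabré, Figalli, Ros-Oton and Serra, 2020). For semilinear equations the DuBois-Reymond expression is, up to normalization, the function of (Modica, 1985). With regular lower order terms, differentiability of the stress was proved in (Carstensen and Müller, 2002). Attainment was derived from regularity, in another setting, in (Fonseca, Fusco and Marcellini, 2002).

## 2 Almost convex functions

The following notion comes from the almost convex sets of (Cellina and Ornelas, 2003).

**Definition 2.1.** (See (Carlota and Ornelas, 2007).) A function $F$ is *almost convex* if, whenever $F^{**}(\xi)<F(\xi)$, there are $\lambda,\alpha\in[0,1]$ and $\Lambda\in[1,\infty)$ with

$$\xi=(1-\alpha)\lambda\xi+\alpha\Lambda\xi,\qquad F^{**}(\xi)=(1-\alpha)F(\lambda\xi)+\alpha F(\Lambda\xi).$$

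At such a point $\xi\ne0$, $\lambda<1<\Lambda$, and $F^{**}$ is affine on the segment $[\lambda\xi,\Lambda\xi]$. We call $L$ almost convex if $L(s,\cdot)$ is so for every $s\in S$.

Fix $p\ge2$. For $c\ge1$, let $\mathcal F_c$ be the class of convex $G\in C^1(\mathbb R^m)$ such that

$$c^{-1}|\xi|^p-c\le G(\xi)\le c(1+|\xi|)^p,\qquad |\nabla G(\xi)-\nabla G(\zeta)|\le c(1+|\xi|+|\zeta|)^{p-2}|\xi-\zeta|.$$

**Definition 2.2.** A lagrangian $L:S\times\mathbb R^m\to\mathbb R$ is *regular* if $L$ and $L^{**}$ are Borel, each $L(s,\cdot)$ is continuous, and all the functions $L^{**}(s,\cdot)$ belong to one class $\mathcal F_c$. Its *intercept* and its *detachment sets* are

$$q(s,\xi):=L^{**}(s,\xi)-\xi\cdot\partial_\xi L^{**}(s,\xi),\qquad D(s):=\{\xi:L^{**}(s,\xi)<L(s,\xi)\}.$$

We call $L$ *flat* if $L^{**}(s,\cdot)$ is locally affine on $D(s)$ for every $s$.

**Proposition 2.1.** *Let $L$ be regular. Then $L(s,\cdot)$ is almost convex if and only if $0\notin D(s)$ and $q(s,\cdot)$ is locally constant on the open set $D(s)$.*

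*Proof.* Put $G:=L^{**}(s,\cdot)$. Almost convexity gives $\nabla^2G(\xi)\xi\cdot\xi=0$ a.e. in $D(s)$. Since $\nabla^2G\ge0$, the locally Lipschitz function $q(s,\cdot)$ has gradient $-\nabla^2G(\xi)\xi=0$ a.e. there.

Conversely, given $\xi\in D(s)$, let $(\lambda,\Lambda)$ be the component of $\{t>0:t\xi\in D(s)\}$ containing $1$. On it, $t\mapsto G(t\xi)$ has constant intercept, hence is affine. Superlinear growth gives $\Lambda<\infty$, and $G=L(s,\cdot)$ at $\lambda\xi$ and at $\Lambda\xi$. □

For comparison with what follows, we first settle the case of simple integrals.

**Proposition 2.2.** *Let $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ be bounded from below, with $L$ and $L^{**}$ Borel. Let $y$ minimize $\int_a^bL^{**}(x,x')\,dt$ among absolutely continuous (AC) curves with given endpoints. If $L(s,\cdot)$ is almost convex and lsc for $s\in y([a,b])$, then $\int_a^bL(x,x')\,dt$ attains the same minimum.*

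*Proof.* We may assume that $L\ge0$ and that the minimum is finite. By (Carlota and Chá, Proposition 2.1), the numbers $\lambda,\Lambda,\alpha$ of Definition 2.1 at $(y(t),y'(t))$ can be chosen measurably. Take $\lambda=\Lambda=1$ where $L^{**}=L$, and let $N:=\{\lambda=0\}$.

Split $[a,b]\setminus N$, up to a null set, into countably many measurable sets on which $1/\lambda$, $L(y,\lambda y')$ and $L(y,\Lambda y')$ are bounded. As in that paper, apply Liapunov's theorem on each of them, with weights $(1-\alpha)\lambda$ and $\alpha\Lambda$. This gives a measurable $r(t)\in\{\lambda(t),\Lambda(t)\}$ with

$$\int_{[a,b]\setminus N}\frac1r\,\big(1,L(y,ry')\big)\,dt=\int_{[a,b]\setminus N}\big(1,L^{**}(y,y')\big)\,dt.$$

On $N$ put $r:=\Lambda$. The AC function $a+\int_a^t1/r$ has positive derivative a.e., so it has an AC inverse $\tau$. Compared with $y$ and its relaxed cost, the curve $y\circ\tau$ saves time $T$ and cost $K$, where

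$$T:=\int_N\Big(1-\frac1\Lambda\Big)dt,\qquad K:=\int_N\Big(1-\frac1\Lambda\Big)L(y,0)\,dt.$$

If $T>0$, some $t_*\in N$ satisfies $L(y(t_*),0)\le K/T$, because $K/T$ is an average of these values. Inserting a stop of duration $T$ at $y(t_*)$ gives an admissible curve whose cost does not exceed the relaxed minimum. □

## 3 Main results

We return to (1.1). The first theorem does not use almost convexity.

**Theorem 3.1.** *Let $L$ be regular, let $u$ be a relaxed minimizer, and set*

$$\sigma:=\partial_\xi L^{**}(u,\nabla u),\qquad P:=q(u,\nabla u).$$

*Then:*

*(i) $P\in W^{1,r}_{\rm loc}(\Omega)$ for $1\le r<m/(m-1)$;*

*(ii) for every Borel $d:\mathbb R\to\mathbb R^m$, we have $\nabla P=0$ a.e. on $\{\nabla u\ne0,\ \sigma=d(u)\}$;*

*(iii) if $m\ge3$, then $\nabla u\in L^{pm/(m-2)}_{\rm loc}(\Omega)$;*

*(iv) if $m=2$ and $\partial^2_\xi L^{**}(s,\xi)\ge c^{-1}|\xi|^{p-2}\,\mathrm{Id}$ for every $s$ and a.e. $|\xi|\ge c$, then $u$ is locally Lipschitz.*

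For $\varphi\in C^1(\mathbb R)$, let $E_0(\varphi)$ be the set of those $s\in S$ for which some $\xi\in D(s)$ satisfies both of the following conditions:

- $q(s,\xi)=\varphi(s)$;
- either $\varphi'(s)=0$, or $L^{**}(s,\cdot)$ is not affine in any neighbourhood of $\xi$.

**Theorem 3.2.** *Let $L$ be regular and almost convex, and assume the extra hypothesis*

$$E_0(\varphi)\text{ is a null set for every }\varphi\in C^1(\mathbb R).\tag{EH}$$

*Then every relaxed minimizer $u$ satisfies $L(u,\nabla u)=L^{**}(u,\nabla u)$ a.e., and is a true minimizer. If, moreover, $L(\cdot,0)$ is lsc, then true minimizers exist for all $\Omega$ and $u_0$ with $\mathcal X\neq\emptyset$.*

Suppose that $L$ *has intercept $q_0$*, meaning that $q_0$ is Borel and $q(s,\xi)=q_0(s)$ for all $\xi\in D(s)$. At a.e. point of $\{q_0=\varphi\}$, the approximate derivative of $q_0$ exists and equals $\varphi'$. Hence (EH) holds in each of these cases:

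- (EH$_1$) $q_0$ is approximately differentiable only on a null set;
- (EH$_2$) $L$ is flat, and $q_0$ has approximate derivative zero only on a null set.

*Proof of Theorem 3.1.* Write $f:=L^{**}$ and fix balls $B'\Subset B\Subset\Omega$. We approximate $u$ by minimizers $v_k$ of smooth problems, and prove for them an estimate which involves no derivative of the lagrangian with respect to $s$. Constants denoted by $C$ do not depend on $k$.

**(a)** We begin with three preliminary facts.

First, let $G\in\mathcal F_c$ and $q_G:=G-\xi\cdot\nabla G$. Convexity and growth give $|\nabla G(\xi)|\le C(1+|\xi|)^{p-1}$ and $(1-t)q_G(\xi)\le G(t\xi)-tG(\xi)$. Taking $t>0$ small, we find $M$, depending only on $c$ and $p$, such that

$$C^{-1}(1+|\xi|)^p\le M-q_G(\xi)\le C(1+|\xi|)^p.\tag{3.1}$$

Second, let $\Phi_t:=\mathrm{id}+tX$, with $X\in C_c^\infty(\Omega,\mathbb R^m)$. Then

$$I_c(u\circ\Phi_t^{-1})=\int_\Omega f\big(u,(\nabla\Phi_t)^{-T}\nabla u\big)\det\nabla\Phi_t\,dx.$$

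This can be differentiated at $t=0$ with no regularity in $s$. The vanishing of the derivative reads, in distributions,

$$\partial_iP=\sum_j\big[\partial_j(\sigma_j\,\partial_iu)-\partial_i(\sigma_j\,\partial_ju)\big].\tag{3.2}$$

Third, let $W(\xi):=c'(1+|\xi|^2)^{p/2}$, with $c'$ so large that $|f|\le W$. Extend $f$ by $f(s,\xi):=W(\xi)$ for $s\notin S$. For any lagrangian $G$ write

$$[G](v):=\int_BG(v,\nabla v)\,dx,\qquad v\in\mathcal Y:=u+W_0^{1,p}(B).$$

Projecting the values of $v$ onto $S$ does not increase $[f](v)$, since $f(s,0)\le W(0)\le W(\xi)$. Thus $u$ minimizes $[f]$ on $\mathcal Y$. Put $\mu:=[f](u)$.

**(b)** We construct the smooth lagrangians.

Take $w_k\in C^\infty(\overline B)$ converging to $u$ in $W^{1,p}(B)$. Then take $\delta_k\in(0,1/k)$ so small that

$$\gamma_k:=2\delta_k\Delta w_k\to0\quad\text{in }C^1(\overline B),$$

and put $\varepsilon_k:=\delta_k/k$. Apply the Scorza-Dragoni theorem with the image under $u$ of the measure $W(\nabla u)\,dx$ on $B$. It gives nonempty compact sets $Z_1\subset Z_2\subset\dots\subset\mathbb R$ such that $f$ and $\partial_\xi f$ are continuous on $Z_k\times\mathbb R^m$ and

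$$\int_{B\cap\{u\notin Z_k\}}W(\nabla u)\,dx\le\varepsilon_k.\tag{3.3}$$

We claim that there are smooth $G_k$, with all sections $G_k(s,\cdot)$ in one class $\mathcal F_C$, such that

$$|\partial_\xi G_k-\partial_\xi f|\le1/k\quad\text{on }Z_k\times\{|\xi|\le k\},\tag{3.4}$$

$$[G_k](u)\le\mu+3\varepsilon_k,\qquad\inf_{\mathcal Y}\,[G_k]\ge\mu-2\varepsilon_k.\tag{3.5}$$

We use a standard semicontinuity property. Let $H_n,H$ have sections in $\mathcal F_C$ and be continuous together with their $\xi$-gradients. If $H_n\to H$ and $\partial_\xi H_n\to\partial_\xi H$ locally uniformly, then

$$y_n\rightharpoonup y\text{ in }W^{1,p}(B)\quad\Longrightarrow\quad[H](y)\le\liminf\,[H_n](y_n).\tag{3.6}$$

Indeed, on $\{|\nabla y|\le R\}$ one bounds $H_n(y_n,\cdot)$ from below by its tangent plane at $\nabla y$, and elsewhere by $-C$. One then lets $n\to\infty$ and $R\to\infty$.

Fix $k$. Let $\ell$ equal $f$ for $s\in Z_k$, be affine in $s$ across each bounded gap of $Z_k$, and be constant in $s$ on the closures of the two unbounded gaps. Set

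$$f_j:=(1-\theta_j)\ell+\theta_jW,\qquad\theta_j(s):=\min\{1,j\operatorname{dist}(s,Z_k)\}.$$

The $f_j$ and their $\xi$-gradients are continuous. Their sections lie in a fixed $\mathcal F_C$, since this class is convex. They increase with $j$ to a limit which is $\ge f$.

Minimizers of $[f_j]$ on $\mathcal Y$ have a weak limit $y\in\mathcal Y$ along a subsequence. By (3.6) and monotonicity, $[f_i](y)\le\lim_j\min[f_j]$ for every $i$. Letting $i\to\infty$ gives

$$\mu\le[f](y)\le\lim_j\min_{\mathcal Y}\,[f_j].$$

Fix $j$ with $\min[f_j]\ge\mu-\varepsilon_k$. By (3.3), $[f_j](u)\le\mu+2\varepsilon_k$. Let $G_k$ be a mollification of $f_j$ in $(s,\xi)$, of radius at most $1$. For a small enough radius, (3.4) holds by locally uniform convergence, and (3.5) holds by dominated convergence and (3.6). This proves the claim.

**(c)** Let $v_k$ minimize on $\mathcal Y$ the integral

$$J_k(v):=[G_k+\varepsilon_kW](v)+\delta_k\int_B|\nabla v-\nabla w_k|^2dx.$$

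Up to an additive constant,

$$J_k(v)=\int_B\big(F_k(v,\nabla v)+\gamma_kv\big)dx,\qquad F_k:=G_k+\varepsilon_kW+\delta_k|\xi|^2.$$

The sections of the $F_k$ lie in one class $\mathcal F_C$. From now on $M$ is the constant in (3.1) for this class.

With constants depending on $k$, the Hessian $\partial_\xi^2F_k$ is comparable to $(1+|\xi|)^{p-2}\mathrm{Id}$, and the $s$-derivatives of $F_k$, $\partial_\xi F_k$ and $\partial^2_\xi F_k$ have growth of order $p$, $p-1$ and $p-2$. Under these natural growth conditions scalar minimizers are smooth in the interior (Ladyzhenskaya and Ural'tseva, 1968, Chapters 4–5; Giusti, 2003). So $v_k\in C^\infty(B)$.

From $J_k(v_k)\le J_k(u)$ and (3.5), the sequence $v_k$ is bounded in $W^{1,p}(B)$, and

$$\|\nabla v_k-\nabla w_k\|_2^2\le\|\nabla u-\nabla w_k\|_2^2+C\varepsilon_k/\delta_k\to0.$$

Hence $v_k\to u$ *strongly* in $W^{1,2}(B)$.

Put $\sigma^k:=\partial_\xi F_k(v_k,\nabla v_k)$. We claim that

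$$\sigma^k\to\sigma\quad\text{in measure on }U:=B\cap\{\nabla u\ne0\}.\tag{3.7}$$

Fix $i$ and write $Z:=Z_i$. The chain rule for a primitive of the characteristic function $\chi_Z$ shows that $\chi_Z(v_k)\nabla v_k\rightharpoonup\chi_Z(u)\nabla u$ in $L^2(B)$. Testing with $\chi_Z(u)\nabla u$ and using strong convergence, we get

$$\int_{B\cap\{u\in Z,\ v_k\notin Z\}}|\nabla u|^2dx\to0.$$

Thus $v_k\in Z$ on $U\cap\{u\in Z\}$, except on a set whose measure tends to zero. By (3.4) and the continuity of $\partial_\xi f$ on $Z\times\mathbb R^m$, it follows that $\sigma^k\to\sigma$ in measure on $U\cap\{u\in Z\}$. Since $i$ is arbitrary, (3.3) gives (3.7).

**(d)** We come to the estimate. Write $v,F,\gamma$ for $v_k,F_k,\gamma_k$, and set

$$\rho:=|\nabla v|,\qquad A:=\partial_\xi^2F(v,\nabla v),\qquad P_k:=F(v,\nabla v)-\sigma^k\cdot\nabla v.$$

The Euler equation is $\operatorname{div}\sigma^k=\partial_sF+\gamma$. The second variation is the form

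$$\mathcal B(\phi,\psi):=\int_B\big[A\nabla\phi\cdot\nabla\psi+\partial_s\partial_\xi F\cdot\nabla(\phi\psi)+\partial_s^2F\,\phi\psi\big]dx.$$

Let $\eta\in C_c^\infty(B)$. Differentiation of the Euler equation and minimality give, respectively,

$$\sum_i\mathcal B(\partial_iv,\eta^2\partial_iv)=-\int_B\eta^2\,\nabla\gamma\cdot\nabla v\,dx,\qquad\mathcal B(\eta\rho,\eta\rho)\ge0.$$

The terms of $\mathcal B$ containing $s$-derivatives depend only on the product $\phi\psi$. They are therefore the same in these two expressions. Subtracting,

$$\int_B\eta^2Q\,dx\le\int_B\rho^2A\nabla\eta\cdot\nabla\eta\,dx-\int_B\eta^2\,\nabla\gamma\cdot\nabla v\,dx,\tag{3.8}$$

where

$$Q:=\sum_iA\nabla\partial_iv\cdot\nabla\partial_iv-A\nabla\rho\cdot\nabla\rho.$$

On $\{\rho=0\}$ we have $Q=0$ a.e. Elsewhere $Q=|A^{1/2}\,\nabla^2v\,\Pi|^2$, in the Hilbert–Schmidt norm, with $\Pi$ the orthogonal projection onto $(\nabla v)^\perp$. Since $\rho^2|A|\le C(1+\rho)^p$, (3.8) yields

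$$\int_{B'}Q\,dx\le C.\tag{3.9}$$

Consider the operators

$$T_{ij}\psi:=\partial_iv\,\partial_j\psi-\partial_jv\,\partial_i\psi=\partial_j(\psi\,\partial_iv)-\partial_i(\psi\,\partial_jv).\tag{3.10}$$

Each differentiates along a vector $t_{ij}\perp\nabla v$ of length at most $\rho$, so it annihilates smooth functions of $v$. Consequently $T_{ij}\sigma^k=A\,\nabla^2v\,t_{ij}$, and

$$|T_{ij}\sigma^k|\le C(1+\rho)^{p/2}Q^{1/2}.\tag{3.11}$$

Moreover, $\partial_iP_k=\partial_sF\,\partial_iv-\nabla v\cdot\partial_i\sigma^k$. Eliminating $\partial_sF$ by the Euler equation, we obtain

$$\partial_iP_k=\sum_jT_{ij}\sigma^k_j-\gamma\,\partial_iv.\tag{3.12}$$

By (3.1), $Y_k:=(M-P_k)^{1/2}$ is comparable to $(1+\rho)^{p/2}$. By (3.11) and (3.12), $|\nabla Y_k|\le C(Q^{1/2}+|\gamma|)$. So $Y_k$ is bounded in $W^{1,2}(B')$, and the Sobolev inequality gives

$$(1+|\nabla v_k|)^{p/2}\ \text{ is bounded in }L^t(B'),\tag{3.13}$$

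with $t=2m/(m-2)$ if $m\ge3$, and with any finite $t$ if $m=2$. Fix $1<r<m/(m-1)$. By (3.9), (3.11), (3.12) and Hölder's inequality,

$$T_{ij}\sigma^k\ \text{ and }\ \nabla P_k\ \text{ are bounded in }L^r(B').\tag{3.14}$$

**(e)** We pass to the limit. The products $\sigma_j^k\,\partial_iv_k$ converge in measure to $\sigma_j\,\partial_iu$. On $U$ this follows from (3.7). On $B\setminus U$ it follows from $\nabla v_k\to0$ and $|\sigma^k|\le C(1+|\nabla v_k|)^{p-1}$. By (3.13) and Vitali's theorem, the convergence holds in $L^1(B')$.

Comparing (3.10) and (3.12) with (3.2), we see that $\nabla P_k\to\nabla P$ in distributions on $B'$. By (3.14),

$$\nabla P_k\rightharpoonup\nabla P\quad\text{in }L^r(B').\tag{3.15}$$

This proves (i). Assertion (iii) follows from (3.13) and Fatou's lemma.

**(f)** To prove (ii), let $E:=B'\cap\{\nabla u\neq0,\ \sigma=d(u)\}$. Choose $d_n\in C_c^\infty(\mathbb R,\mathbb R^m)$ with $d_n(u)\to d(u)$ in measure. By (3.7), if $n(k)\to\infty$ slowly enough, then

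$$\phi^k:=\sigma^k-d_{n(k)}(v_k)\to0\quad\text{in measure on }E.$$

Choose $a_k\downarrow0$ with $|E\cap\{|\phi^k|\ge a_k\}|\to0$. Let $\psi_j^k$ be the truncation of $\phi^k_j$ at $\pm a_k$. Then

$$T_{ij}\psi^k_j=\chi_{\{|\phi_j^k|<a_k\}}\,T_{ij}\sigma^k_j\quad\text{a.e.}$$

By the divergence form in (3.10), the left side tends to zero in distributions. By (3.14), it does so weakly in $L^r(B')$. On $E$ it differs from $T_{ij}\sigma_j^k$ only on a set whose measure tends to zero, so by (3.14) the difference tends to zero in $L^1(E)$.

Thus $T_{ij}\sigma^k_j\rightharpoonup0$ in $L^1(E)$. Now (3.12) and (3.15) give $\nabla P=0$ a.e. on $E$.

**(g)** Finally, assume the hypotheses of (iv). Ellipticity for large $|\xi|$ is preserved by the construction in (b) and (c), uniformly in $k$. Put $z:=\log(M-P_k)$. By (3.1) there is $z_0$, independent of $k$, such that on $\{z>z_0\}$ we have $\rho\ge1$ and $A$ uniformly comparable to $\rho^{p-2}\mathrm{Id}$.

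On this open set, let $\vartheta$ be a local determination of the angle of $\nabla v$, and let $R$ be the rotation by $\pi/2$. Then (3.12) reads

$$R(\nabla P_k+\gamma\nabla v)=T_{12}\sigma^k=\rho^2A\nabla\vartheta.$$

Since $\operatorname{div}(R^T\nabla\vartheta)=0$, we get $\operatorname{div}\big(\mathbb A(\nabla z-b)\big)=0$ on $\{z>z_0\}$, where

$$\mathbb A:=\frac{M-P_k}{\rho^2}\,R^TA^{-1}R,\qquad b:=\frac{\gamma\nabla v}{M-P_k}.$$

Here $\mathbb A$ is bounded and elliptic, and $b$ is bounded, uniformly in $k$. Testing with $\eta^2(z-l)^+$, for $l>z_0$, gives

$$\int_B\eta^2|\nabla(z-l)^+|^2dx\le C\int_B|\nabla\eta|^2\big((z-l)^+\big)^2dx+C\int_{\{z>l\}}\eta^2dx.$$

Also $z^+$ is bounded in $L^2(B)$, because $e^z$ is bounded in $L^1(B)$. De Giorgi's local boundedness theorem (Giusti, 2003, Chapter 7) gives $z\le C$ on $B'$. By (3.1), $|\nabla v_k|\le C$ on $B'$, and (iv) follows. □

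*Proof of Theorem 3.2.* Suppose that $E:=\{x:\nabla u(x)\in D(u(x))\}$ has positive measure. By almost convexity, $\nabla u\ne0$ on $E$.

Let $E'$ be the set of $x\in E$ at which $L^{**}(u(x),\cdot)$ is affine near $\nabla u(x)$. It is covered by the countably many sets $\{\nabla u\neq0,\ \sigma=\partial_\xi L^{**}(u,\zeta)\}$, $\zeta\in\mathbb Q^m$. By Theorem 3.1(ii), $\nabla P=0$ a.e. on $E'$.

Choose $i$ such that $\partial_iu\ne0$ on a part of $E$ of positive measure. By Theorem 3.1(i) and Fubini's theorem, there is a segment parallel to $e_i$ on which $u$ and $P$ are AC, and which contains a set $T\subset E$ of positive length with

$$P=q(u,\nabla u)\ \text{ and }\ u'\ne0\ \text{ on }T,\qquad P'=0\ \text{ on }T\cap E'.$$

Primes denote derivatives along the segment.

By the $C^1$ Lusin property (Whitney, 1951), after shrinking $T$ we find $C^1$ functions $\tilde u,\tilde P$ of one variable which agree with $u,P$ on $T$, together with their derivatives. Shrinking $T$ again around a density point, we may assume that $\tilde u'\neq0$ on a compact interval containing $T$. Extend $\tilde P\circ\tilde u^{-1}$ to some $\varphi\in C^1(\mathbb R)$.

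For $x\in T$, the vector $\xi=\nabla u(x)$ shows that $u(x)\in E_0(\varphi)$. But $u(T)=\tilde u(T)$ has positive measure, contradicting (EH). So $|E|=0$, and for every $v\in\mathcal X$,

$$I(u)=I_c(u)\le I_c(v)\le I(v).$$

For the last assertion we use the theorem of (De Giorgi, Buttazzo and Dal Maso, 1983). It states that $\int f(v,\nabla v)\,dx$ is lsc on $W^{1,1}_{\rm loc}$ for $L^1_{\rm loc}$ convergence, provided that $f:\mathbb R\times\mathbb R^m\to[0,\infty)$ is Borel and convex in $\xi$, $f(\cdot,0)$ is lsc, and

$$s\mapsto\limsup_{\xi\to0}\frac{(f(s,0)-f(s,\xi))^+}{|\xi|}$$

is locally integrable. This applies to the extension of $L^{**}$ made in (a), plus a constant, since $L^{**}(\cdot,0)=L(\cdot,0)$ and the displayed function is bounded. The direct method then gives a relaxed minimizer. □

For flat lagrangians, all hypotheses on the intercept can be dispensed with, except at countably many values of a linear term.

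**Corollary 3.3.** *Let $S$ be compact, and let $L$ be regular, almost convex and flat, with $L(\cdot,0)$ lsc. Then, for all but countably many $\kappa\in\mathbb R$, the integral of $L(v,\nabla v)+\kappa v$ has a minimizer on $\mathcal X$ for all $\Omega$ and $u_0$ with $\mathcal X\ne\emptyset$.*

*Proof.* By Proposition 2.1, each value of $q(s,\cdot)$ on $D(s)$ is taken at a rational point. So, if (EH) fails for $L+\kappa s$, then for some $\zeta\in\mathbb Q^m$ the function $q(\cdot,\zeta)$ has approximate derivative $-\kappa$ on a set of positive measure. For fixed $\zeta$, these sets are disjoint for different $\kappa$. Hence only countably many $\kappa$ occur. □

**Remark 3.1.** An example which is not flat is the two-phase lagrangian

$$L(s,\xi)=\min\big\{a(s)|N(s)\xi|^2,\ b(s)|N(s)\xi|^2+e(s)\big\}+g(s).$$

Here $a>b\ge\text{const}>0$ and $e>0$ are bounded Borel functions, $N$ is a bounded Borel matrix with bounded inverse, and $g$ is bounded and lsc. This lagrangian is regular and almost convex, with intercept $q_0=g-be/(a-b)$. If $q_0$ satisfies (EH$_1$), as a Brownian path almost surely does, then true minimizers exist for all domains and admissible boundary data. With constant coefficients and linear $g$ they often fail to exist; see (Casado-Díaz, 2015).

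**Remark 3.2.** Almost convexity is the natural setting for (EH). Let $L$ be regular, with $0\notin D(s)$ for every $s$. If $q(s,\cdot)$ is not locally constant on $D(s)$, it takes a rational value there. By Proposition 2.1, (EH) for constant $\varphi$ therefore forces $L(s,\cdot)$ to be almost convex for a.e. $s$.

## 4 Necessity of the extra hypothesis

In this section $S=\mathbb R$ and $p=2$. We use the classical relaxation theorem (Ekeland and Temam, 1976, Chapter X): on a bounded Lipschitz domain, a *continuous* lagrangian with two-sided quadratic growth and its bipolar give the same infimum on $\mathcal X$.

For a Borel function $q_0:\mathbb R\to\mathbb R$, let $\mathcal L(q_0)$ be the class of regular almost convex lagrangians with intercept $q_0$ and with $L(\cdot,0)$ lsc.

**Theorem 4.1.** *Let $m\ge3$.*

*(i) True minimizers exist for all $L\in\mathcal L(q_0)$, $\Omega$ and $u_0$ if and only if $q_0$ is approximately differentiable only on a null set.*

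*(ii) They exist for all flat $L\in\mathcal L(q_0)$, $\Omega$ and $u_0$ if and only if $q_0$ has approximate derivative zero only on a null set.*

*Proof.* Sufficiency is contained in Theorem 3.2. Assume that the condition in (i), or the one in (ii), fails.

**(a)** By (Whitney, 1951), there are $\varphi\in C_c^1(\mathbb R)$ and a compact set $Z$ of positive measure with $q_0=\varphi$ on $Z$. In case (ii) we may also require $\varphi'=0$ on $Z$. Removing a small open neighbourhood of $\mathbb Q$, we make $Z$ nowhere dense. Put

$$a_1:=(\varphi')^++\omega,\qquad a_2:=(\varphi')^-+\omega,\qquad \omega(s):=\min\{1,\operatorname{dist}(s,Z)\},$$

$$V(s,\xi):=\frac{a_1(s)\xi_1^2+a_2(s)\xi_2^2}{2\xi_m}.$$

On $\{\xi_m>0\}$, $V$ is convex and positively $1$-homogeneous in $\xi$.

Let $K:=\{|\xi-e_m|\le1/4\}$ and $H:=\operatorname{dist}(\cdot,K)^2$. Let $\eta$ be a smooth cutoff, equal to $1$ for $|\xi-e_m|\le1/2$ and to $0$ for $|\xi-e_m|\ge3/4$. Since $\nabla^2H\ge\mathrm{Id}$ for $|\xi-e_m|\ge1/2$, there is $N$ such that $\eta V+NH$ is convex in $\xi$ for every $s$. With $\beta\ge0$ smooth and positive exactly on $\operatorname{int}K$, define

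$$f:=\varphi+\eta V+(N+1)H,\qquad L(s,\xi):=f(s,\xi)+\chi_Z(s)\beta(\xi).$$

Inside $K$, the function $f(s,\cdot)$ is affine along rays from the origin, with intercept $\varphi(s)$. Hence $L^{**}=(f+\beta)^{**}=f$ and $L\in\mathcal L(q_0)$. In case (ii), $L$ is flat, because $a_1=a_2=0$ on $Z$. Since $f\le L\le f+\beta$, the relaxation theorem for $f+\beta$ gives $\inf I=\inf I_c$ on any ball.

**(b)** Let $s_0$ be a density point of $Z$, let $\Omega:=\{|x|<1/4\}$, and take as boundary datum

$$u(x):=s_0+x_m+\tfrac12(x_1^2-x_2^2).$$

Then $\nabla u\in\operatorname{int}K$. The tangent plane to $f(s,\cdot)$ at $\nabla u(x)$ is $\varphi(s)+\Sigma(x,s)\cdot\xi$, where

$$\Sigma:=a_1x_1e_1-a_2x_2e_2-\tfrac12(a_1x_1^2+a_2x_2^2)e_m,\qquad\operatorname{div}_x\Sigma=a_1-a_2=\varphi'.$$

For $v\in\mathcal X$ we therefore have

$$\varphi(v)+\Sigma(x,v)\cdot\nabla v=\varphi(0)+\operatorname{div}\int_0^{v(x)}\Sigma(x,s)\,ds,$$

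and the integral of this expression does not depend on $v$. It follows that

$$I_c(v)-I_c(u)=\int_\Omega\mathcal E\,dx,\qquad\mathcal E:=f(v,\nabla v)-\varphi(v)-\Sigma(x,v)\cdot\nabla v\ge H(\nabla v).$$

The inequality holds because $f-H$ is convex and has the same tangent plane at $\nabla u$. Thus $u$ is a relaxed minimizer.

**(c)** Let $v$ be any relaxed minimizer. Then $\mathcal E=0$ a.e., so $\nabla v\in K$ and

$$0=\mathcal E=\frac{a_1(v)(\partial_1v-x_1\partial_mv)^2+a_2(v)(\partial_2v+x_2\partial_mv)^2}{2\,\partial_mv}.$$

With $X:=e_1-x_1e_m$, this gives $X\cdot\nabla v=0$ a.e. on $\{v\notin Z\}$. Also $X\cdot\nabla u=0$.

Let $\psi$ be a primitive of $\chi_{\mathbb R\setminus Z}$. Then $z:=\psi(v)-\psi(u)\in W^{1,2}_0(\Omega)$ satisfies $X\cdot\nabla z=0$. Since $\operatorname{div}(x_1X)=1$,

$$\int_\Omega z^2dx=-2\int_\Omega x_1z\,X\cdot\nabla z\,dx=0.$$

As $Z$ is nowhere dense, $\psi$ is strictly increasing, so $v=u$.

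A true minimizer would thus equal $u$ and satisfy $I(u)=I_c(u)$. This is impossible, because $\beta(\nabla u)>0$ and $u^{-1}(Z)$ has positive measure. □

The obstruction is not caused only by discontinuities of $L$. The next theorem shows that the null boundary condition of (Fusco, Marcellini and Ornelas, 1998), superfluous for simple integrals, becomes necessary from dimension two on.

**Theorem 4.2.** *Let $m\ge2$. Let $g:\mathbb R\to\mathbb R$ be bounded and continuous, and suppose that some level set of $g$ has boundary of positive measure. Then there is $h\in C^\infty(\mathbb R^m)$ such that $L:=h(\xi)+g(s)$ is regular, almost convex and flat, and every bounded Lipschitz domain carries a Lipschitz boundary datum for which no true minimizer exists.*

*Proof.* We may assume that $Z:=\partial\{g=0\}$ has positive measure. Take a smooth $\theta:[0,\infty)\to[0,\infty)$ vanishing on $[0,1]$, with $\theta''>0$ on $(1,\infty)$, $\theta''$ eventually constant, and $\theta(2)>\sup|g|$. Put

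$$H(\xi):=\theta(|\xi-2e_m|),\qquad h:=H+\beta,$$

where $\beta\ge0$ is smooth and positive exactly for $|\xi-2e_m|<1$. Then $h^{**}=H$, and $L$ has the stated properties.

Let $k(t):=H(te_m)$. The function $tk'(t)-k(t)$ increases strictly from $-\theta(2)$ to $0$ on $[0,1]$, vanishes on $[1,3]$, and increases strictly to $\infty$ on $[3,\infty)$. So we may define $t(s)>0$ by

$$t(s)k'(t(s))-k(t(s))=g(s),\qquad t(s):=2\ \text{ where }g(s)=0.$$

The function $t$ is Borel, bounded, and bounded away from zero. By convexity,

$$H(\xi)+g(s)\ge k'(t(s))\,\xi_m.\tag{4.1}$$

Equality holds at $\xi=t(s)e_m$. If $g(s)\ne0$ it holds only there, since $\nabla^2H>0$ at that point.

Let $U$ be the inverse of a primitive of $1/t$, and take $u(x):=U(x_m)$ as boundary datum. Choose the primitive so that $u(\Omega)$ contains a density point of $Z$. We have $\nabla u=t(u)e_m$ a.e., and $\int_\Omega k'(t(v))\,\partial_mv\,dx$ does not depend on $v\in\mathcal X$. So $u$ is a relaxed minimizer, and every relaxed minimizer $v$ realizes equality in (4.1) a.e.

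Let $\psi$ be a primitive of $\chi_{\{g\ne0\}}$. Then $\partial_1(\psi(v)-\psi(u))=0$, whence $\psi(v)=\psi(u)$. If $s\in Z$ and $\psi(s')=\psi(s)$ for some $s'\ne s$, then $s$ is an endpoint of a component of $\operatorname{int}\{g=0\}$. There are only countably many such $s$.

Therefore $v=u$ and $\nabla v=2e_m$ a.e. on $u^{-1}(Z)$, which has positive measure. So $I(v)>I_c(v)$ for every relaxed minimizer $v$. Since $\inf I=\min I_c$, no true minimizer exists. □

**Remark 4.1.** One may take $g\in C^\infty$ vanishing exactly on a Cantor set of positive measure. Hence the piecewise monotonicity assumed in (Celada and Perrotta, 2000) and (Celada, Cupini and Guidorzi, 2004) cannot simply be dropped, even for $C^\infty$ lagrangians with $L^{**}(\cdot,0)=L(\cdot,0)$. The same example, with $S$ a large compact interval, shows that exceptional values of $\kappa$ do occur in Corollary 3.3.

## Conclusion

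For simple integrals with Borel lagrangian, almost convexity turns a relaxed minimizer into a true one with no extra hypothesis. For scalar multiple integrals with regular lagrangian, a condition on the intercepts is needed. The weak differentiability of the DuBois-Reymond expression provides such a condition, without any continuity in the state.

Our results for multiple integrals do not cover vector-valued maps, nonsmooth bipolars or gradient constraints. In the plane, we have not determined whether the conditions of Theorem 4.1 are necessary for every prescribed intercept.
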